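# When Do Spectral Submanifolds Survive the Continuum Limit?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reduced-order predictive controllers for soft robots have been built on the spectral submanifold (SSM), the smoothest invariant manifold tangent to a few slow modes. Its existence theory does not cover continua with arbitrarily fast decaying modes, such as Rayleigh-damped structures. We treat this case for stable, non-resonant systems on a Hilbert space with an orthonormal eigenbasis and an analytic nonlinearity. We prove that a $C^\infty$ invariant manifold tangent to the slow modes is automatically analytic, with no Diophantine condition. For the slowest mode, we give a necessary and sufficient condition on the spectrum for the SSM to exist for every nonlinearity. Lightly Rayleigh-damped rods, beams and plates have SSMs over their underdamped modes for almost every damping coefficient. If instead the eigenvalues become dense along the real axis, as in an irrational three-dimensional box, then a Baire-generic (nonlocal) nonlinearity has no SSM, and the SSMs of its modal truncations have no uniform Lipschitz bound on any fixed neighborhood. Finally, if the fast decay rates are discrete and the fast modes are controllable, a smooth feedback vanishing to infinite order restores a local SSM without changing its Taylor series.

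## I. INTRODUCTION

A finite element model stands in for a continuum, so a safety certificate derived from it should remain valid as the model is refined. Alora et al. [1] certify reduced-order model predictive control (MPC) by placing error tubes around an SSM, and apply the method to a Rayleigh-damped soft robot. Their tubes depend on a Lipschitz constant of the SSM, whose existence follows from a non-resonance condition.

For each finite model that condition is generic, and it involves finitely many divisors. Under refinement, however, the fastest decay rate tends to infinity, and the divisors become infinitely many and arbitrarily small. It is therefore unclear whether the SSM belongs to the physical system or only to its discretization.

**Statement of Contributions**: We address this question locally, for stable, non-resonant systems in modal coordinates with analytic nonlinearities.

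(i) We show that smoothness forces analyticity. Hence an SSM exists exactly when its formal Taylor series converges (Theorem 1, Corollary 1).

(ii) We define a number $\Gamma$ from the spectrum. If it is finite, every nonlinearity has an SSM. For the slowest mode this condition is also necessary, and $e^{-\Gamma}$ gives the worst-case size of the SSM up to constants (Theorem 2).

(iii) We show that $\Gamma$ is finite for sparse Diophantine spectra and infinite for asymptotically dense ones. In the dense case a Baire-generic nonlinearity has no SSM, and neither retaining more modes nor refining a modal truncation helps (Theorems 3 and 4).

(iv) If the fast decay rates are discrete and the fast modes are controllable, we realize the formal series as an exact smooth invariant manifold of a closed loop (Theorem 5).

**Related Work**: Existence and uniqueness of SSMs [2] rest on a theorem of Cabré, Fontich and de la Llave [3], which needs an invertible linearized flow and thus bounded decay rates. Kogelbauer and Haller [4] applied it to a beam whose damping keeps the rates bounded. They explicitly excluded the Euler–Bernoulli beam with Kelvin–Voigt damping, and noted that convergence under refinement is not guaranteed. Buza [5] constructed slow manifolds of finite smoothness for the Navier–Stokes equations. Analytic unstable manifolds of parabolic equations [6] involve no small divisors. Exact resonances are known to obstruct smoothness [7], [8], and [9] describes the analytic manifold of a planar node as its eigenvalue ratio diverges. Pabon et al. [10] recently removed the invariance requirement from the scheme of [1]. To our knowledge, no earlier work characterizes the existence of the smoothest slow manifold when the decay rates are unbounded.

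Several of our tools are classical. The counting of small divisors goes back to Siegel and Brjuno [11]. Diophantine sufficient conditions in infinite dimension, in the spirit of Theorem 3(i), appear in [12]. Theorem 2 is modeled on Yoccoz's theorem [13], and its genericity step uses polynomial dependence on parameters as in [14]. The seminorms of Section III are of Campanato type. Switching among gains with increasing decay rates is used in [15].

## II. PRELIMINARIES

**Notation**: For $k\in\mathbb N^n$ we write $|k|=\sum k_i$, $\xi^k=\prod\xi_i^{k_i}$ and $k\cdot\lambda=\sum_{i\le n}k_i\lambda_i$. A smooth map is *flat* if it vanishes at the origin with all its derivatives. A set is *residual* if it contains a countable intersection of open dense sets. Constants $C$ may change between lines.

We use Bernstein's inequality: a vector-valued polynomial of degree $d$ bounded by $1$ on $[-1,1]$ is bounded by $\max_\pm|z\pm\sqrt{z^2-1}|^d$ at $z\in\mathbb C$. At $z=\mathrm i$ this is $(1+\sqrt2)^d$. The lemmas are proved in the Appendix.

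### A. System Dynamics

On a real separable Hilbert space $H$, consider mild solutions of
$$\dot x=Ax+f(x)+Bu,\tag{1}$$
where $B:\mathbb R^{n_u}\to H$ is linear. We take $u=0$ until Section V.

**Assumption 1** (Stability and Modal Coordinates). *The complexification $H_{\mathbb C}$ has an orthonormal basis $(e_j)$ with $Ae_j=-\lambda_je_j$ and $\operatorname{Re}\lambda_j\ge\operatorname{Re}\lambda_1=1$. Real eigenvalues have real basis vectors, and the others come in conjugate pairs.*

The normalization $\operatorname{Re}\lambda_1=1$ fixes the unit of time.

**Assumption 2** (Analytic Nonlinearity). *The map $f$ belongs to the Banach space $\mathcal F$ of series $f(x)=\sum_{p\ge2}f_p(x,\dots,x)$ with $\|f\|:=\sum_p\|f_p\|<\infty$. Each $f_p$ is symmetric and $p$-linear on $H_{\mathbb C}$, and real on $H$.*

After rescaling $x$, any analytic germ with $f(0)=0$ and $f'(0)=0$ satisfies $\|f\|\le1$. In that case
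$$\varphi(s):=\sum_p\|f_p\|s^p\le s^2,\qquad 0\le s\le1.$$

Let $e_1,\dots,e_n$ be closed under conjugation, and let $E$ be the real subspace they span. Let $\Pi$ be the orthogonal projection onto $E$, and put $A_{\rm r}=A|_E$ and $a=\max_{i\le n}\operatorname{Re}\lambda_i$. The smallest choice of $E$ is the *first mode* $E_1$. It has dimension one if $\lambda_1$ is real and two otherwise.

### B. Problem Statement

**Definition 1.** *An SSM over $E$ is the germ at the origin of a locally invariant graph $\{\eta+w(\eta)\}$, where $w:E\to E^\perp$ is $C^\infty$ near $0$, $w(0)=0$ and $w'(0)=0$.*

For non-resonant systems in finite dimension, this is the smoothest invariant manifold of [1]–[3]. We ask when it exists in infinite dimension, and whether the SSMs of finite models approach it.

### C. SSM Basics

**Assumption 3** (Non-Resonance). *For every $k\in\mathbb N^n$ with $|k|\ge2$,*
$$\omega_k:=\inf_{j\ge1}|\lambda_j-k\cdot\lambda|>0 .$$

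Assumptions 1–3 are in force unless stated otherwise. We seek a parameterization $W$ such that
$$t\mapsto W(e^{A_{\rm r}t}\xi)\ \text{ solves (1) for } t\ge0.\tag{2}$$
Write $\xi=\sum_{i\le n}\xi_ie_i$ and $W(\xi)=\sum_{|k|\ge1}W_k\xi^k$, with linear part $\xi$. Comparing coefficients gives
$$(\lambda_j-k\cdot\lambda)\langle W_k,e_j\rangle=\sum_{p\ge2}\ \sum_{k^1+\dots+k^p=k}\langle f_p(W_{k^1},\dots,W_{k^p}),e_j\rangle.\tag{3}$$
This determines a unique formal series, which is real on $E$. Each $W_k$ is a continuous polynomial in $f$ of degree less than $|k|$. The series converges near $0$ exactly when
$$\rho(f):=\inf_k\|W_k\|^{-1/|k|}>0 .$$

**Lemma 1.** *An SSM over $E$ exists if and only if some $C^\infty$ map $W(\xi)=\xi+O(\|\xi\|^2)$ satisfies (2) near $0$. Every SSM is the image of such a map, whose Taylor series is given by (3).*

## III. REGULARITY BOUNDS

A divergent Taylor series does not by itself exclude a smooth solution. The following theorem shows that here it does. Its constants do not involve the divisors, and it does not need Assumption 3.

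**Theorem 1.** *Let $\|f\|\le1$ and $0<\varepsilon\le1/400$. Let $W$ be a continuous map from the closed ball of radius $r$ in $E$ to $H$. Suppose that $W$ is $C^\infty$ near $0$, satisfies (2), and is bounded by $\varepsilon$. Then its restriction to the ball of radius $e^{-12a}r/2$ extends holomorphically to the complex ball of that radius, with the same bound $\varepsilon$.*

The idea is to estimate $W$ modulo polynomials. The linear flow preserves polynomials of a given degree, and every term amplified by a small divisor is a polynomial.

Let $D_0$ be the given ball and $D_t=e^{A_{\rm r}t}D_0$. Write $\|g\|_t$ for the supremum norm on $D_t$. Write $[g]_{t,d}$ for the distance, in this norm, from $g$ to the $H$-valued polynomials of degree at most $d$.

Along the trajectories (2),
$$\|x(t)\|\le\varepsilon e^{-t}+\int_0^te^{s-t}\|x(s)\|^2ds .$$
A continuity argument gives $\|W\|_t\le2\varepsilon e^{-t}$. Set
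$$N_4=2\varepsilon,\qquad N_m=\sup_{t\ge0}e^{mt/4}[W]_{t,m-2}\quad(m\ge5).$$
These numbers are finite, because Taylor's theorem gives
$$[W]_{t,m-2}=O(e^{-(m-1)t}).\tag{4}$$

**Lemma 2.** *For $m\ge5$ and $t\ge0$ we have $[f\circ W]_{t,m-2}\le G_me^{-(m+1)t/4}$, where*
$$G_m=4\varepsilon^2+\sum_{p\ge2}\|f_p\|\sum_{\substack{l_1+\dots+l_p=m+1\\ l_i\ge4}}\ \prod_{i=1}^p(N_{l_i}+N_{l_i+1}).$$

*Proof of Theorem 1.* **Part I. Linear estimate:** Fix $m\ge5$, and put $d=m-2$, $\sigma=(2m+1)/8$ and $g=f\circ W$. Let $\Pi_-$ project onto the modes with $\operatorname{Re}\lambda_j\le\sigma$, and let $\Pi_+=I-\Pi_-$. For $s\ge0$,
$$\|e^{-As}\Pi_-\|\le e^{\sigma s},\qquad\|e^{As}\Pi_+\|\le e^{-\sigma s}.$$
For $\xi\in D_t$ and $T>0$, variation of constants gives
$$\Pi_-W(\xi)=e^{-AT}\Pi_-W(e^{A_{\rm r}T}\xi)-\int_0^Te^{-As}\Pi_-g(e^{A_{\rm r}s}\xi)\,ds,$$
$$\Pi_+W(\xi)=e^{At}\Pi_+W(e^{-A_{\rm r}t}\xi)+\int_0^te^{A(t-s)}\Pi_+g(e^{A_{\rm r}(s-t)}\xi)\,ds .$$
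Apply the seminorm $[\,\cdot\,]_{t,d}$, using that composition with linear maps does not raise degrees. In the first identity the boundary term is at most $e^{\sigma T}[W]_{t+T,d}$, which tends to zero by (4). Lemma 2 then gives
$$[\Pi_-W]_{t,d}\le\int_0^\infty e^{\sigma s}[g]_{t+s,d}\,ds\le8G_me^{-mt/4},$$
$$[\Pi_+W]_{t,d}\le\varepsilon e^{-\sigma t}+\int_0^te^{-\sigma(t-s)}[g]_{s,d}\,ds\le(\varepsilon+8G_m)e^{-mt/4}.$$
Hence $N_m\le\varepsilon+16G_m$.

**Part II. Summation:** Let $\nu_m=\sum_{l=4}^m2^{-l}N_l$, so that $\nu_4=\varepsilon/8$. Suppose $\nu_{m-1}\le\varepsilon$. The indices in $G_5,\dots,G_m$ satisfy $l_i\le m-3$, and
$$\sum_{l=4}^{m-3}2^{-l}(N_l+N_{l+1})\le3\varepsilon .$$
Since $\varepsilon+64\varepsilon^2\le2\varepsilon$, Part I yields
$$\nu_m\le2\varepsilon\sum_{l\ge4}2^{-l}+32\varphi(3\varepsilon)\le\varepsilon/4+288\varepsilon^2\le\varepsilon .$$
Thus $N_m\le2^m\varepsilon$ for all $m$.

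**Part III. Complex extension:** Take $t=12$ and note that $2e^{-3}<1/10$. There are polynomials $P_m$ of degree at most $m-2$, with $P_4=0$, such that $\|W-P_m\|_{12}\le\varepsilon10^{-m}$. The set $D_{12}$ contains the ball of radius $e^{-12a}r$.

Let $\xi'+\mathrm i\xi''$ lie in the complex ball of half this radius. Bernstein's inequality on the segment $\xi'+s\xi''$, $|s|\le1$, bounds $P_{m+1}-P_m$ at that point by $2\varepsilon(3/10)^m$. The telescoping series therefore converges uniformly, and its sum has norm at most $\varepsilon$. ∎

**Corollary 1.** *An SSM over $E$ exists if and only if $\rho(f)>0$. It is then unique and analytic.*

*Proof.* Rescale so that $\|f\|\le1$. On a small ball, the map of Lemma 1 satisfies Theorem 1, so it is the sum of the series (3). Conversely, the sum of a convergent series (3) satisfies (2) in every modal coordinate. ∎

## IV. EXISTENCE CRITERION

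### A. The Spectral Number

Put $c_k=\max\{0,\log(1/\omega_k)\}$. Define $S_k=0$ for $|k|=1$, and for $|k|\ge2$ set
$$S_k=c_k+\max_{\substack{k'+k''=k\\k',k''\ne0}}(S_{k'}+S_{k''}),\qquad\Gamma(E)=\sup_k\frac{S_k}{|k|}.\tag{5}$$
Equivalently, split $k$ into unit vectors along a binary tree, labeling each node by the sum of its leaves. Then $S_k$ is the largest possible sum of $c$ over the internal nodes.

If $\lambda_1$ is real, set $\delta_0=1/2$. Otherwise set $\delta_0=\min\{1/2,|\operatorname{Im}\lambda_1|\}$.

**Theorem 2.**

(i) *If $\|f\|\le1$, then $\rho(f)\ge e^{-\Gamma(E)}/(4n)$.*

(ii) *If $E=E_1$, then $\inf_{\|f\|\le1}\rho(f)\le(20/\delta_0)e^{-\Gamma(E_1)}$.*

(iii) *If $\Gamma(E_1)=\infty$, then a residual set of $f\in\mathcal F$ has no SSM over any $E\supseteq E_1$ that satisfies Assumption 3.*

*In particular, every $f\in\mathcal F$ has an SSM over $E_1$ if and only if $\Gamma(E_1)<\infty$.*

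*Proof.* **Part I. Sufficiency:** Since $c\ge0$, we have $S_k\ge c_k+\sum_iS_{k^i}$ for every decomposition of $k$ into two or more parts. Let $b=\sum b_k\xi^k$ be the formal solution of $b=\sum_i\xi_i+\varphi(b)$. Induction in (3) gives $\|W_k\|\le e^{S_k}b_k$.

At $\xi_i=1/(4n)$, the fixed-point iterates starting from $b=0$ stay below $1/2$. Their coefficients are nonnegative and increase to $b_k$. Hence $b_k\le(4n)^{|k|}$, which proves (i).

**Part II. Necessity:** For $E=E_1$, distinct indices give points $k\cdot\lambda$ at least $2\delta_0$ apart. Call $k$ *marked* if $|k|=1$ or $\omega_k<\delta_0$. For the $i$th unit index put $j(k)=i$. For any other marked index choose $j(k)$ with
$$|\lambda_{j(k)}-k\cdot\lambda|<\min\{\delta_0,2\omega_k\}.$$
The map $j(\cdot)$ is injective.

On marked indices, define $S'_k=0$ for $|k|=1$ and $S'_k=c_k+\max\sum_iS'_{k^i}$ otherwise. The maximum is over decompositions into $p\ge2$ marked parts. Deleting the unmarked nodes of a binary tree loses at most $\log(1/\delta_0)$ per leaf. What remains is a forest of marked trees on the same leaves. Therefore
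$$\sup_kS'_k/|k|\ge\Gamma(E_1)-\log(1/\delta_0).\tag{6}$$

For each marked $k$ with $|k|\ge2$, fix a maximizing decomposition $k^1,\dots,k^p$, where $p=p(k)$. With $x_j=\langle x,e_j\rangle$, define
$$F(x)=\sum_k2^{-p}\,x_{j(k^1)}\cdots x_{j(k^p)}\,e_{j(k)}.\tag{7}$$
Different $k$ use different tuples of coordinates and orthogonal output vectors. Hence $\|F_p\|\le2^{-p}$ and $\|F\|\le1/2$.

For this nonlinearity, (3) gives $W_k=0$ for unmarked $k$. For marked $k$ it gives $W_k=z_ke_{j(k)}$, with $z_k=1$ if $|k|=1$ and otherwise
$$|z_k|\ge2^{-p-1}e^{c_k}\prod_i|z_{k^i}|.$$
As $p+1\le3(p-1)$, induction yields $|z_k|\ge8^{1-|k|}e^{S'_k}$.

The map $F$ need not be real. Write $F=F^1+\mathrm iF^2$, with $F^1,F^2\in\mathcal F$ of norm at most $1/2$. By Bernstein's inequality, some $s\in[-1,1]$ satisfies
$$\|W_k(F^1+sF^2)\|\ge(1+\sqrt2)^{-|k|}|z_k|\ge20^{-|k|}e^{S'_k}.$$
Together with (6), this proves (ii).

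**Part III. Genericity:** For the series over $E_1$, the sets $\mathcal C_M=\{f:\rho(f)\ge1/M\}$ are closed. Suppose one contains a ball about some $f^0$. Bernstein's inequality for $s\mapsto W_k(f^0+s(f-f^0))$ then gives $\|W_k(f)\|\le(CM)^{|k|}$, uniformly for $f$ in any bounded set. This contradicts (ii).

Thus the series over $E_1$ diverges for a residual set of $f$. It is the restriction of the series over any larger $E$, so that series diverges too. Corollary 1 completes the proof. ∎

### B. Sparse and Dense Spectra

**Definition 2.** *The spectrum is* sparse *if $\#\{j:\sigma_0<\operatorname{Re}\lambda_j\le T\}=O(T^\theta)$ for some $\sigma_0$ and some $\theta\in(0,1)$. It is* asymptotically dense *if, for every $\delta>0$, the set*
$$\{s\in[0,T]:\inf_j|\lambda_j-s|\ge\delta\}$$
*has measure $o(T)$.*

**Theorem 3.**

(i) *If the spectrum is sparse and $\omega_k\ge\gamma|k|^{-\tau}$ for some $\gamma,\tau>0$, then $\Gamma(E)<\infty$.*

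(ii) *If the spectrum is asymptotically dense, then $\Gamma(E_1)=\infty$.*

*Proof.* (i) Take a binary tree with root $k$, and consider the nodes $k'$ with $2^\ell\le|k'|<2^{\ell+1}$. Each has at most one child in the same range, so these nodes form chains. The tops of the chains have disjoint sets of leaves, so there are at most $2^{-\ell}|k|$ chains.

Along a chain, $\operatorname{Re}(k'\cdot\lambda)$ changes monotonically in steps of at least one and stays below $a2^{\ell+1}$. A node with $c_{k'}>0$ has $k'\cdot\lambda$ within distance one of some $\lambda_j$. Hence each chain has $O(2^{\ell\theta})$ such nodes, and each contributes $O(\ell+1)$. Therefore
$$S_k/|k|\le C\sum_{\ell\ge1}(\ell+1)2^{\ell(\theta-1)}<\infty .$$

(ii) Let $k^\circ=1$ if $\lambda_1$ is real, and $k^\circ=(1,1)$ otherwise. Then $\ell k^\circ\cdot\lambda=\ell|k^\circ|$. Fix $\delta<1/2$. If $\omega_{\ell k^\circ}\ge2\delta$, the interval of radius $\delta$ about $\ell|k^\circ|$ stays at distance at least $\delta$ from every $\lambda_j$. This can happen for only $o(L)$ values $\ell\le L$. Hence
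$$S_{Lk^\circ}\ge\sum_{\ell=2}^Lc_{\ell k^\circ}\ge(L-o(L))\log\frac1{2\delta}.$$
Let $L\to\infty$ and then $\delta\to0$. ∎

### C. Refinement

The $N$th *modal truncation* is the Galerkin projection of (1) onto the first $N\ge n$ basis vectors, keeping conjugate pairs together. Its $c_k$ are bounded, so it has an SSM by Theorem 2. Induction in (3) shows that its coefficients satisfy $W_k^N\to W_k$.

For $L>0$, let $r_N(L)$ be the supremum of the radii of balls over which this SSM extends as a smooth, locally invariant graph with $\|w(\eta)\|\le L\|\eta\|$. Every $L$-Lipschitz graph satisfies this inequality.

**Theorem 4.** *Fix $f\in\mathcal F$ and $L>0$.*

(i) *If $\Gamma(E)<\infty$, the truncated SSMs are $L$-Lipschitz graphs over a common ball, and $W^N\to W$ uniformly near $0$.*

(ii) *If (1) has no SSM over $E$, then $r_N(L)\to0$.*

*Proof.* Rescale so that $\|f\|\le1$.

(i) Truncation can only increase $\omega_k$, so Theorem 2(i) holds uniformly in $N$. This gives uniform convergence and uniform bounds on second derivatives. The inverse function theorem then gives graphs over a common ball with $\|w'(\eta)\|\le C\|\eta\|$.

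(ii) Suppose $r_N(L)>r>0$ along a subsequence. Fix $N$ in it and drop it from the notation. Let $\varepsilon\le\min\{r,1/400\}$, $\varepsilon'=\varepsilon/(1+L)$ and $h=\Pi W$.

Call $\varrho$ *admissible* if $h$ extends continuously to the closed ball of radius $\varrho$, carries the linear flow to the reduced flow, and satisfies $\|h\|\le\varepsilon'$. Small radii are admissible. For an admissible radius, Theorem 1 applies to $W=h+w\circ h$.

Let $\varrho\le1$ be admissible. Put $g=\Pi f(W)$ and $q=\lceil a\rceil$, and let $T_q$ denote the Taylor polynomial of degree $q$. The map $g$ is bounded by $\varepsilon^2$ both on the real ball of radius $\varrho$ and on the complex ball of radius $e^{-12a}\varrho/2$. Cauchy's estimates give, on the real ball,
$$\|(g-T_qg)(\xi)\|\le C_a\varepsilon^2(\|\xi\|/\varrho)^{q+1}.$$
Subtract the Taylor terms from the equation $h'(\xi)A_{\rm r}\xi=A_{\rm r}h+g$ and integrate along the flow. Since $q+1\ge a+1$,
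$$(h-T_qh)(\xi)=-\int_0^\infty e^{-A_{\rm r}s}(g-T_qg)(e^{A_{\rm r}s}\xi)\,ds .$$
The coefficients of $T_qh$ converge as $N\to\infty$. Thus $\|h\|\le C\varrho+C_a\varepsilon^2$, uniformly in $N$. Choose $\varepsilon$, and then $\varrho_*\le1$, so that this is at most $\varepsilon'/2$ for $\varrho\le\varrho_*$.

While $\|\eta\|\le\varepsilon'$, the backward reduced flow $\Phi_{-t}$ increases norms at rate at most $a+1+L$. Put $t_*=\log2/(a+1+L)$. If $\varrho\le\varrho_*$ is admissible, the formula
$$h(\xi)=\Phi_{-t_*}\big(h(e^{A_{\rm r}t_*}\xi)\big)$$
shows that $e^{t_*}\varrho$ is admissible too. Hence $\varrho_*$ is admissible for every $N$ in the subsequence.

Theorem 1 and Cauchy's estimates now give $\|W_k^N\|\le C^{|k|}$ uniformly in $N$. In the limit $\rho(f)>0$, so an SSM exists by Corollary 1. This is a contradiction. ∎

## V. RECOVERY BY FEEDBACK

In [1], the input acts as a disturbance that moves the state off the SSM. We now show that it can also supply a missing SSM.

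**Assumption 4** (Controllable Fast Modes). *There is $\sigma_0\ge1$ such that, for each $\sigma$, only finitely many $j$ satisfy $\sigma_0<\operatorname{Re}\lambda_j\le\sigma$. Moreover, $B^*$ annihilates no eigenvector whose decay rate exceeds $\sigma_0$.*

If the fast eigenvalues are simple, the second condition holds for a single input that reaches each of their modes.

**Theorem 5.** *Under Assumptions 1–4, there is a flat $C^\infty$ feedback $u=\kappa(\Pi x)$ for which the closed loop has an SSM over $E$. This SSM has a parameterization satisfying (2) whose Taylor series is the open-loop series (3).*

Split $I=\Pi_-+\Pi_+$ at the decay rate $\sigma_0$, and write $|g|_\sigma=\sup_{t\ge0}e^{\sigma t}\|g(t)\|$. Call a smooth function *rapidly decreasing* if it and all its derivatives are finite in every $|\cdot|_\sigma$.

**Lemma 3.** *There are a smooth gain $K(t)$, which is $O(e^{t/4})$ together with each derivative, and a linear operator $\mathcal G$ with the following properties. For $\sigma\ge\sigma_1:=\sigma_0+1$ and continuous $g$ with $|g|_\sigma<\infty$, the function $v=\mathcal Gg$ satisfies*
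$$\dot v=Av+BK(t)\Pi_+v+g,\qquad|v|_{\sigma-1/2}\le C_\sigma|g|_\sigma.\tag{8}$$
*If $g$ is rapidly decreasing and vanishes near $t=0$, then $v$ is rapidly decreasing and $\dot v=\mathcal G(\dot g+B\dot K\Pi_+v)$.*

*Proof of Theorem 5.* **Part I. Approximate solution:** By (3), each $W_k$ lies in the domain $D(A)$. Borel's lemma in this Banach space gives a smooth map $V:E\to D(A)$ with Taylor series (3). The residual
$$R(\xi)=AV(\xi)+f(V(\xi))-V'(\xi)A_{\rm r}\xi$$
is flat.

Use the coordinates $\xi=e^{A_{\rm r}t}\zeta$, with $\zeta$ on the unit sphere, and take suprema also over $\zeta$. The derivatives of this change of coordinates and of its inverse grow at most exponentially in $t$. Hence a function extends to a flat one at $\xi=0$ exactly when it is rapidly decreasing in $(t,\zeta)$.

**Part II. Correction:** Let $\chi$ be a smooth step rising from $0$ at $t=T$ to $1$ at $t=T+1$. Starting from $v_0=0$, iterate
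$$v_{i+1}=\mathcal G\big[\chi\,(R+f(V+v_i)-f(V))\big].\tag{9}$$
For $|v|_{\sigma_1}\le1$ and large $t$, we have $\|f'(V+v)\|\le Ce^{-t}$. By (8), the map in (9) has Lipschitz constant $O(e^{-T/2})$ on this ball, and its value at $0$ tends to zero as $T\to\infty$. Fix $T$ so large that it maps the ball into itself with constant $1/2$. Let $v$ be its fixed point.

**Part III. Flatness:** Each $v_i$ is rapidly decreasing by Lemma 3. We claim that $\sup_i|\partial v_i|_\sigma<\infty$ for every $\sigma$ and every derivative $\partial$ in $(t,\zeta)$. We use induction on the order of $\partial$, starting at zero. Differentiating (9) gives
$$\partial v_{i+1}=\mathcal G[\chi J_i\,\partial v_i+b_i].$$
Here $J_i=f'(V+v_i)$, except at order zero, where $J_i=\int_0^1f'(V+sv_i)\,ds$.

Each term of $b_i$ is bounded by $Ce^{t/4}$ times a derivative of $R$, or times a lower-order derivative of $v_i$ or $v_{i+1}$. So the $b_i$ are uniformly bounded in every $|\cdot|_\sigma$. It follows that
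$$|\partial v_{i+1}|_{\sigma_1}\le\tfrac12|\partial v_i|_{\sigma_1}+C,\qquad|\partial v_{i+1}|_{\sigma+1/2}\le C_\sigma(|\partial v_i|_\sigma+1)\quad(\sigma\ge\sigma_1).$$
The first inequality proves the claim at $\sigma_1$. The second extends it to all $\sigma$.

Uniform convergence with bounded derivatives of all orders implies convergence of every derivative. Hence $v$ and $\hat u=K\Pi_+v$ are rapidly decreasing, and so are flat functions of $\xi$.

For $t\ge T+1$, equations (8) and (9) show that $W=V+v$ satisfies (2) with input $\hat u$. Since $\Pi W$ is a local diffeomorphism, we may set $\kappa=\hat u\circ(\Pi W)^{-1}$ near $0$ and extend it by a cutoff. The image of $W$ is the required graph. ∎

## VI. DISCUSSION

### A. Consequences for Reduced-Order MPC

The guarantees of [1] for a fixed finite model are unaffected. Our results concern whether their geometric input is uniform in the model. If $\Gamma(E)<\infty$, the local Lipschitz constant of the SSM is independent of the modal truncation. For a dense spectrum and a generic nonlinearity, no such constant exists on any fixed ball, although every truncation is non-resonant and has an analytic SSM.

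This does not rule out certification. One can use an invariant manifold of finite smoothness, as in [5], or bound the invariance defect, as in [10]. Under Assumption 4, Theorem 5 gives a third option: the polynomials computed from (3) are Taylor polynomials of an exactly invariant closed-loop manifold.

### B. Scope

Genericity refers to $\mathcal F$, which contains spatially nonlocal nonlinearities. We do not decide existence for a particular three-dimensional constitutive law, including that of the robot in [1]. We prove that $\Gamma(E)<\infty$ is necessary only for $E=E_1$. Theorem 4 treats modal truncations and not arbitrary meshes, and Theorem 5 gives no lower bound on the size of the manifold.

## VII. EXAMPLES

### A. Rayleigh-Damped Structures

Consider
$$\ddot q+(\alpha+\beta\mathcal K)\dot q+\mathcal Kq=g(q,\dot q),\qquad\alpha,\beta>0.\tag{10}$$
The stiffness $\mathcal K$ is positive and self-adjoint on $L^2$, with compact resolvent and eigenvalues $\mu_j\to\infty$. The force $g$ is analytic from $D(\mathcal K)\times L^2$ to $L^2$, with $g(0)=0$ and $g'(0)=0$.

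The numbers $\lambda_j^\pm$ solve $\lambda^2-(\alpha+\beta\mu_j)\lambda+\mu_j=0$. For large $j$ they are real, with
$$\lambda_j^-\to1/\beta,\qquad\lambda_j^+=\alpha+\beta\mu_j-1/\beta+o(1).\tag{11}$$
In the coordinates $(\mu_jq_j,\dot q_j)$, the eigenvectors $e_j^\pm=(1,-\lambda_j^\pm/\mu_j)$ tend to $(1,-\beta)$ and $(1,0)$.

We call the damping *light* if no mode is critically damped and the slowest mode is underdamped. The eigenvectors are then orthonormal in an equivalent norm, and Assumption 1 holds after rescaling time. We let $E$ consist of underdamped modes.

**Corollary 2.** *Suppose the damping is light.*

(i) *If $\#\{j:\mu_j\le T\}=O(T^\theta)$ with $\theta<1$, then for each $\beta$ and almost every $\alpha$, every $g$ has an SSM over $E$.*

(ii) *If $(\mu_j)$ is asymptotically dense, then for all $\alpha,\beta$ satisfying Assumption 3, a residual subset of the forces in $\mathcal F$ has no SSM over $E$.*

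*Proof.* (i) Let $\alpha$ range over a compact interval on which the modes of $E$ are underdamped. Then $\operatorname{Re}(k\cdot\lambda)$ is affine in $\alpha$ with slope $|k|/2\ge1$. Each $\operatorname{Re}\lambda_j^\pm$ has slope $1/2$ where the mode is underdamped, and is strictly convex or concave where it is overdamped. The only finite accumulation point is $1/\beta$. Hence Assumption 3 fails for only countably many $\alpha$.

For large $|k|$, only $O(|k|^\theta)$ eigenvalues come within distance one of $k\cdot\lambda$. They are large values $\lambda_j^+$, with slopes in $[1,2]$. The set of $\alpha$ with $\omega_k<|k|^{-n-2}$ therefore has measure $O(|k|^{-n-1})$, which is summable over $\mathbb N^n$. Apply the Borel–Cantelli lemma and Theorems 3(i) and 2(i).

(ii) By (11) and Theorem 3(ii), $\Gamma(E_1)=\infty$. Forces form the closed subspace of $\mathcal F$ with values in the closed span of the vectors $e_j^+-e_j^-$.

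In the proof of Theorem 2, unmark the finitely many indices $|k|\ge2$ whose assigned eigenvalue is not a real $\lambda_j^+$. This changes (6) by a finite amount. In (7), replace each output vector $e_j^+$ by $e_j^+-e_j^-$. The coordinates along these $e_j^-$ never enter $F$, so the $z_k$ are unchanged, and $\|F\|$ grows by at most a factor $\sqrt2$. The rest of the proof then runs within the subspace of forces. ∎

By Weyl's law, (i) covers rods and Kirchhoff plates ($\theta=1/2$) and Euler–Bernoulli beams ($\theta=1/4$). In particular it covers the damping model excluded in [4].

Three-dimensional bodies have $\theta=3/2$. The next lemma shows that (ii) applies to the Dirichlet Laplacian on any box whose squared side lengths are not all commensurable. It also applies, through the shear modes, to a periodic isotropic elastic cell of that shape with rigid translations removed.

**Lemma 4.** *Let $Q$ be a positive diagonal quadratic form in three variables that is not proportional to a rational form. Then its values at triples of positive integers are asymptotically dense.*

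### B. A Local Nonlinearity

Non-resonance is insufficient even for a scalar local equation. Consider
$$v_t=v_{xx}-sv+\sum_{p\ge2}F_pv^p,\qquad s>0,\quad F\in\ell^1,$$
on the algebra $H_0^1(0,\pi)$. Before rescaling time, $\lambda_j=j^2+s$.

**Proposition 1.** *If $s$ is Diophantine, an SSM over the first $n$ modes exists for every $F$ and $n$. For a residual set of pairs $(s,F)$, Assumption 3 holds for every $n$, but none of these SSMs exists.*

*Proof.* Each divisor is an integer minus $(|k|-1)s$. Hence irrational $s$ are non-resonant, and Theorems 3(i) and 2(i) give the first claim.

For the second, it suffices to prove divergence for $n=1$. By symmetry about $\pi/2$, only odd $j$ occur in (3). The corresponding resonant values $s=(j^2-k)/(k-1)$ are dense, and a bounded interval contains finitely many of each order $k$. So any nonempty open set of pairs contains some $(s_*,F)$ whose lowest resonance order $k$ exceeds $s_*$.

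The resonant mode then has $j<k$. Since $j$ is odd, the classical formula
$$\int_0^\pi\sin^kx\,\sin jx\,dx=\frac{\pi\,k!\,\sin(j\pi/2)}{2^k\,(\frac{k+j}2)!\,(\frac{k-j}2)!}$$
gives a nonzero value. A small change of $F_k$ therefore makes the right side of (3) nonzero for this $j$ and $k$, without changing the lower coefficients. Those coefficients are continuous at $s_*$, so $\|W_k\|\to\infty$ as $s\to s_*$.

Thus, for each $M$, the open set on which some $W_k$ is defined and has norm above $M^k$ is dense. Baire's theorem and Corollary 1 complete the proof. ∎

## VIII. CONCLUSION

For stable, non-resonant analytic systems in modal coordinates, the smoothest slow manifold exists exactly when its Taylor series converges. For the first mode, the number $\Gamma$ decides whether this happens for every nonlinearity. Sparse Diophantine spectra give SSMs that persist under modal refinement. Asymptotically dense spectra generically give none. When the fast modes satisfy Assumption 4, a flat feedback restores a local smooth SSM in either case.

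## IX. APPENDIX

*Proof of Lemma 1.* On an SSM, the reduced vector field $A_{\rm r}\eta+\Pi f(\eta+w(\eta))$ is smooth. Its linear part is Hurwitz and has no resonances. By Sternberg's theorem [16], a smooth local diffeomorphism $h$, tangent to the identity, carries the linear flow to the reduced flow. Then $W=h+w\circ h$ satisfies (2). Pairing with $e_j$, differentiating at $t=0$ and expanding in $\xi$ gives (3).

Conversely, given $W$, the map $\Pi W$ is a local diffeomorphism. So the image of $W$ is a smooth, locally invariant graph tangent to $E$. ∎

*Proof of Lemma 2.* Fix $t$. Let $P_4=0$, and for $l\ge5$ let $P_l$ be a best approximation to $W$ on $D_t$ of degree at most $l-2$. It exists because that space of polynomials is reflexive.

Put $R_l=W-P_l$ and $\Delta_l=P_{l+1}-P_l$. Both have norm at most $(N_l+N_{l+1})e^{-lt/4}$, and $\Delta_l$ has degree at most $l-1$. For each $L\ge4$,
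$$W=\Delta_4+\dots+\Delta_{L-1}+R_L.\tag{12}$$

The terms $f_p(W,\dots,W)$ with $4p>m+1$ have total norm at most $4\varepsilon^2e^{-(m+1)t/4}$.

For $4p\le m+1$, expand the arguments in order. If the first $i-1$ arguments are $\Delta_{l_1},\dots,\Delta_{l_{i-1}}$, expand the $i$th by (12) with
$$L=m+1-(l_1+\dots+l_{i-1})-4(p-i).$$
Here $L\ge4$ for $i=1$, and $L\ge5$ afterwards. Stop expanding any term in which $R_L$ is chosen, and regard its remaining arguments as $R_4=W$.

Each stopped term has indices summing to $m+1$. Different stopped terms have different index tuples, because the stopping position is the last position beyond the first whose index exceeds $4$, or the first if there is none. Their total norm is therefore at most the double sum in $G_m$ times $e^{-(m+1)t/4}$.

Every other term has the form $f_p(\Delta_{l_1},\dots,\Delta_{l_p})$ with $\sum l_i\le m$. It is a polynomial of degree at most $m-p\le m-2$, so it does not contribute to the seminorm. ∎

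*Proof of Lemma 3.* Work first on $\Pi_+H$, and put $K_0=0$. For $l\ge1$, the finitely many modes with decay rate at most $l+1$ are controllable by the Hautus test. Choose a gain $K_l$, depending only on these modes, that moves their eigenvalues to the left of $-(l+1)$. The closed loop is block triangular, so its semigroup has norm at most $C_le^{-lt}$.

Take times $0=t_0<t_1<\cdots$ at least one apart. On $[t_l,t_l+1]$, let $K(t)$ pass from $K_{l-1}$ to $K_l$ by a fixed smooth step. Keep it constant between these transitions. Let $U(t,s)$ be the evolution operator of $A+\Pi_+BK(t)$, and let $\nu=l$ on $[t_l,t_{l+1})$. Multiplying the bounds on successive intervals gives
$$\|U(t,s)\|\le C'_l\exp\Big(-\int_s^t\nu\Big),\qquad0\le s\le t\le t_{l+1}.$$
Here $C_0'=1$, and $C'_l$ depends on $K_0,\dots,K_l$ but not on the times.

For $l\ge1$, choose $t_l$ so large that $C'_l+\|K_{l-1}\|+\|K_l\|\le e^{t_l/4}$. This gives the bounds on $K$. Since $\nu\to\infty$, it also gives $\|U(t,s)\|\le C_\sigma e^{t/4-\sigma(t-s)}$ for every $\sigma$. Define
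$$y(t)=\int_0^tU(t,s)\Pi_+g(s)\,ds,$$
$$\mathcal Gg(t)=y(t)-\int_0^\infty e^{-As}\Pi_-(g+BKy)(t+s)\,ds .$$
Then $|y|_{\sigma-1/4}$ and $|Ky|_{\sigma-1/2}$ are at most $C_\sigma|g|_\sigma$. Together with $\|e^{-As}\Pi_-\|\le e^{\sigma_0s}$, this proves (8).

Suppose $g$ is rapidly decreasing and vanishes near $0$. For small $\tau$, the translate $y(\cdot+\tau)$ solves the Volterra equation with translated $K$ and $g$ and zero initial value. This solution depends smoothly on $\tau$. Differentiating in $\tau$, and under the second integral, gives the stated identity for $\dot v$. Repeating the argument and using (8) proves rapid decrease. ∎

*Proof of Lemma 4.* We use [17, Thm. 2.1]. Consider a nondegenerate indefinite quadratic form with at least three positive directions that is not proportional to a rational form. Fix an interval and a star-shaped domain with continuous positive radial function. Then the number of integer points in large dilates of the domain at which the form lies in the interval is asymptotic to the corresponding volume.

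Apply this to $Q(x)-Q(y)$ on $\{Q(x)<T,\ Q(y)<T\}$. Write $\operatorname{vol}\{Q\le s\}=\frac23cs^{3/2}$. Let $\nu(s)$ count the $x\in\mathbb Z^3$ with $Q(x)<T$ and $Q(x)\in[s,s+\delta)$. Approximating a tent function by step functions gives
$$\int\nu^2=\sum_{Q(x),Q(y)<T}\big(\delta-|Q(x)-Q(y)|\big)_+\sim\tfrac12\delta^2c^2T^2 .$$
Ordinary lattice point counting gives the same asymptotics for $\int_0^T\nu(s)\,\delta c\sqrt s\,ds$. Hence
$$\int_0^T\big(\nu(s)-\delta c\sqrt s\big)^2ds=o(T^2).$$

Fix $\eta>0$. On $[\eta T,T]$ we therefore have $\nu\ge\frac12\delta c\sqrt{\eta T}$ outside a set of measure $o(T)$. The $O(T)$ lattice points with a zero coordinate can supply this many values only on a set of measure $O(\sqrt T)$. Everywhere else, $[s,s+\delta)$ contains a value of $Q$ at a triple of positive integers. Let $\eta\to0$. ∎
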